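# Elbow-based penalty choice for mis-specified multiple changepoint problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalised cost methods for detecting changepoints need a penalty, and the standard choices can over-fit badly when the noise model is wrong. A popular remedy is to find the optimal segmentation for every penalty and take one at an elbow in the plot of cost against number of changepoints. We prove that this works for the square error cost, and determine how sharp the elbow must be. We assume only that the $n$ observations are jointly log-concave, with stationary increments inside each true segment. This allows non-Gaussian noise, arbitrary autocorrelation, long memory, linear trends and random-walk drift, all unknown and varying between segments. Uniformly over this class, an elbow at which the slope changes by a factor of $C(\log\log n)^3$, and which has no very short segments, is unlikely to over-fit. The last such elbow recovers the changepoints under a condition that is within a factor of this order of being necessary for any penalty to return the true segmentation. The order $(\log\log n)^3$ cannot be reduced. For Gaussian data the exact order is $(\log\log n)^2$.

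## 1 Introduction

Bore-hole logs, genomic profiles and climate records are often summarised by cutting them into homogeneous stretches. In such data the noise is seldom well understood, and the mean may wander between the abrupt changes. This makes it hard to decide how many changes there are.

Let the data be $y=(y_1,\dots,y_n)$, and write $(s,t]=\{s+1,\dots,t\}$. A segmentation with $m$ changepoints is a sequence $0=\tau_0<\tau_1<\dots<\tau_{m+1}=n$, with segments $S_j=(\tau_{j-1},\tau_j]$. Its square error cost is
$$\sum_{j=1}^{m+1}\sum_{i\in S_j}(y_i-\bar y_{S_j})^2,$$
where $\bar y_S$ is the average over $S$. Let $Q_m$ be the least cost with $m$ changepoints. A segmentation is *optimal for the penalty* $\beta$ if it minimises the cost plus $m\beta$.

Haynes, Eckley and Fearnhead (2014) introduced the CROPS algorithm, which finds the optimal segmentations for all penalties in a range. They showed by simulation that the usual information criteria over-fit when the mean drifts within segments. For their well-log data they instead plotted $Q_m$ against $m$ and picked an elbow by eye. Rules of this kind go back to Kempe (2004) and Lavielle (2005); see Fearnhead and Fryzlewicz (2024) for a review. It is not hard to show that strong changes create an elbow. The difficulty is to show that unknown noise does not create another one further along the curve.

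Existing guarantees use additional information about the noise. Lavielle and Moulines (2000) need a penalty matched to the strength of the dependence. Dette et al. (2020) estimate a long-run variance, and Romano et al. (2022) fit an autoregression plus a random walk. Fryzlewicz (2020) and Cho and Fryzlewicz (2024) look for large drops in ordered CUSUM statistics, which is close to looking for an elbow, but choose among the drops using a variance estimate or an autoregressive fit. Self-normalised methods (Zhao et al., 2022; Heinrichs and Mies, 2026) avoid variance estimation, but are asymptotic and rest on functional limit theorems. Pötscher and Preinerstorfer (2018) control size over all stationary Gaussian errors, for a fixed linear hypothesis.

We show that the elbow needs no such information. Measure an elbow by the ratio $R$ of the slopes on its two sides, and disregard segmentations with a segment shorter than $\sqrt R$. For log-concave data whose increments are stationary within each true segment, we prove three results.

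1. If $R\ge C(\log\log n)^3$, the probability that any elbow has too many changepoints is at most $C(\log R)^3/\sqrt R$. There is no condition on the number, size or spacing of the changes (Theorem 3.6).
2. The last elbow recovers the changepoints when their strength is at least $CR$ times that required for some penalty to return the true segmentation (Theorem 3.8).
3. If $R\le c(\log\log n)^3$, stationary noise alone can produce an elbow with probability tending to one (Theorem 4.2).

For Gaussian data all three hold with exponent 2 in place of 3.

Section 2 defines the rule and the model. Section 3 proves the guarantees, and Section 4 proves that the exponents are exact. Limitations are discussed in Section 5.

## 2 Background

Throughout, $n\ge16$, and $C,c$ denote positive absolute constants that may change between appearances.

### 2.1 The penalty path

Running CROPS over $[0,Q_0]$ gives optimal segmentations with $0=m_1<\dots<m_k$ changepoints. The $i$th is optimal for $\beta\in[\beta_i,\beta_{i-1}]$, where $\beta_0=\infty$, $\beta_k=0$ and
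$$\beta_i=\frac{Q_{m_i}-Q_{m_{i+1}}}{m_{i+1}-m_i}.$$
Thus $\beta_{i-1}/\beta_i$ is the ratio of the slopes of the cost curve on either side of $m_i$.

We call a segmentation an **$R$-elbow** if it is optimal throughout $[\beta,R\beta]$ for some $\beta>0$, and each of its segments has at least $\sqrt R$ points. Some length condition is needed, since a perfect fit is optimal for all small penalties. The segmentation with no changepoints always counts as an $R$-elbow. Our estimator is the **last $R$-elbow**, meaning the one with most changepoints.

### 2.2 Model for the data

A law is *log-concave* if it has a log-concave density on some affine subspace. This property is preserved by products, affine maps and conditioning on convex sets.

**Assumption A.** The law of $y$ is log-concave. There is a non-random segmentation $\tau^*$, with $m^*$ changepoints, such that for each of its segments $(s,s']$ the sequence $(y_{i+1}-y_i)_{s<i<s'}$ is stationary.

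We call these the true changepoints and segments. Within a true segment the data could be any stationary Gaussian process, or any linear process with Laplace, logistic or uniform innovations. We may add the partial sums of another such process and a linear trend. Different segments may follow different laws and may be dependent. Both simulation models of Haynes et al. (2014) satisfy the assumption, given their changepoints and segment parameters.

Stationarity alone could not suffice, because the path of a slowly switching Markov chain is exactly a step function.

To treat two cases together, we put $\gamma=3$ in general, and allow $\gamma=2$ when $y$ is Gaussian.

### 2.3 Probability inequalities

Let $q$ be a seminorm of a log-concave vector, which need not be centred or symmetric. For $\lambda\ge1$ and $\epsilon>0$,
$$\mathbb P(q\le u)\ge 2/3\ \Longrightarrow\ \mathbb P(q>\lambda u)\le2^{-\lambda/2},\tag{2.1}$$
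$$\mathbb P(q>C\lambda\,\mathbb Eq)\le e^{-\lambda},\tag{2.2}$$
$$\mathbb P(q\le\epsilon\,\mathbb Eq)\le C\epsilon\qquad\text{if }\mathbb Eq>0.\tag{2.3}$$
The first two follow from the lemma of Borell (1974). The third is due to Latała (1999) and Guédon (1999).

We also use two Gaussian facts. If $\xi$ is standard Gaussian and the sets $B,B'$ are at Euclidean distance $d$, then (Maurey, 1991)
$$\mathbb P(\xi\in B)\,\mathbb P(\xi\in B')\le e^{-d^2/4}.\tag{2.4}$$
Secondly, shifting a centred Gaussian vector cannot increase its probability of lying in a symmetric convex set (Anderson, 1955).

## 3 Choosing the penalty by the elbow

We first show that an elbow forces the data to look like a sharp step function. Next we show that the noise is unlikely to produce a sharp step near a given time. A union bound over times would require $R$ to be a power of $\log n$. To avoid this we show that log-concave data can hardly acquire an extra sharp step anywhere without also acquiring a feature that destroys the elbow.

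Put $\rho=\sqrt R/3$. In Sections 3.1–3.3 we assume that $\rho$ exceeds a large absolute constant.

### 3.1 Link between elbows and staircases

An interval *contains* the changepoint $t$ if it includes both $t$ and $t+1$. Let $\ell_t$ be the length of the shorter of the two segments meeting at $t$. For a vector $g$ that is constant on segments, let $\Delta_t=g_{t+1}-g_t$.

A *level* is a number $u=2^k$ with $k\in\mathbb Z$. A segmentation is a *staircase at level $u$* for $y$ if its segments have at least $\rho$ points, and some such $g$ satisfies
$$\sqrt{|J|}\,|\bar y_J-\bar g_J|\le u\quad\text{and}\quad\sqrt{\ell_t}\,|\Delta_t|\ge\rho u\tag{3.1}$$
for every interval $J$ inside a segment and every changepoint $t$.

We measure variation on an interval $I$ by a multiresolution seminorm, in the spirit of Davies and Kovac (2001):
$$\|y\|_I=\min_{a\in\mathbb R}\ \max_{J\subset I}\sqrt{|J|}\,|\bar y_J-a|,$$
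where $J$ ranges over intervals. It increases with $I$, and depends only on the increments of $y$ in $I$. Let $I^L$ and $I^R$ be $I$ with its last and first $\lfloor|I|/3\rfloor$ points removed, respectively.

**Lemma 3.1.**

1. *Every $R$-elbow with at least one changepoint is a staircase at some level.*
2. *For a staircase at level $u$, $\|y\|_I\le u$ whenever $I$ contains none of its changepoints. For each changepoint $t$ and integer $1\le h\le\ell_t$,*
$$\|y\|_{(t-h,t+h]}\ge\Big(\tfrac12\rho\sqrt{h/\ell_t}-1\Big)u.\tag{3.2}$$
3. *For every interval, $\|y\|_I\le3(\|y\|_{I^L}+\|y\|_{I^R})$.*

*Proof.* Let $g$ be the vector of segment means of a segmentation optimal for $\beta$. Refitting an interval $J$ inside a segment adds at most two changepoints, so
$$|J|(\bar y_J-\bar g_J)^2\le2\beta.\tag{3.3}$$
Deleting $t$ raises the cost by at most $\ell_t\Delta_t^2$, so optimality for $R\beta$ gives $\ell_t\Delta_t^2\ge R\beta$. Part (1) follows on taking the level with $\sqrt{2\beta}\le u<2\sqrt{2\beta}$.

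The first claim in (2) is immediate. For (3.2), the averages over the two halves differ by at least $|\Delta_t|-2u/\sqrt h$. Any constant is at least half this distance from one of them.

For (3), let $a,a'$ be the minimising constants for $I^L,I^R$, and let $q$ be the sum of the two seminorms. The overlap has at least $|I|/3$ points, so $|a-a'|\le q\sqrt{3/|I|}$. Splitting $J\subset I$ between $I^L$ and $I^R$ gives
$$\Big|\sum_{i\in J}(y_i-a)\Big|\le q\sqrt{|J|}+|J|\,|a-a'|\le3q\sqrt{|J|}.\qquad\square$$

The *core* of a changepoint $t$ of a staircase is $(t-h,t+h]$ with $h=\lfloor\ell_t/10\rfloor$. Cores are disjoint and have at least 15 points. Since $h\ge\ell_t/11$, (3.2) gives
$$\|y\|_I>\rho u/7\quad\text{for every core }I.\tag{3.4}$$

### 3.2 False changepoints near a given time

The next result says that one block rarely varies much more than each of the following blocks, whatever their dependence.

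**Lemma 3.2.** *Under Assumption A, let $I_0,\dots,I_N$ be consecutive intervals of equal length in one true segment. Put $q_b=\|y\|_{I_b}$ and $\lambda=9N^{(\gamma-1)/2}$. Then*
$$\mathbb P\big(\text{for some level }u,\ \ q_0>\lambda u\text{ and }q_1,\dots,q_N\le u\big)\le CNe^{-N/3}.$$

*Proof.* Fix $u$ and call the corresponding event $B$. We first show that $\mathbb P(B)\le e^{-N/3}$.

*The case $\gamma=3$.* Let $\pi_k=\mathbb P(q_1,\dots,q_k\le u)$, with $\pi_0=1$. If $\pi_N\le(2/3)^N$ we are done. Otherwise $\pi_{k+1}/\pi_k\ge2/3$ for some $k<N$. By stationarity this ratio equals $\mathbb P(q_0\le u\mid q_1,\dots,q_k\le u)$. The conditional law is log-concave, so (2.1) gives $\mathbb P(B)\le2^{-\lambda/2}$.

*The case $\gamma=2$.* Rescale so that $u=1$, and write $y=f+A\xi$ with $\xi$ standard Gaussian. Suppose that $\mathbb P(B)>e^{-N/2}$. By stationarity the same holds for $B'=\{q_0,\dots,q_{N-1}\le1\}$. By (2.4), some difference of a point of $B$ and a point of $B'$ has the form $x=Az$ with $|z|^2\le4N$. It satisfies
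$$\|x\|_{I_0}>\lambda-1\ge8\sqrt N,\qquad\|x\|_{I_b}\le2\quad(1\le b<N).$$

Choose a linear functional $\phi_0$ with $|\phi_0|\le\|\cdot\|_{I_0}$ and $\phi_0(x)=\|x\|_{I_0}$. Let $\phi_b$ be its translate to $I_b$. The variables $X_b=\phi_b(A\xi)$, $0\le b<N$, are centred, stationary and Gaussian. Let $\Sigma$ be their covariance matrix. By Anderson's inequality they all lie in $[-1,1]$ with probability at least $\mathbb P(B')$. Hence
$$\det(\mathrm{Id}+\Sigma)^{-1/2}=\mathbb E\exp\Big(-\tfrac12\sum_bX_b^2\Big)\ge e^{-N}.$$

Form $V_b$ by adding independent standard Gaussian noise to $X_b$. Then
$$e^{2N}\ge\det(\mathrm{Id}+\Sigma)=\prod_b\operatorname{Var}(V_b\mid V_{b+1},\dots,V_{N-1}).$$
By stationarity the factor with $b=0$ is the smallest, so it is at most $e^2$. The corresponding regression coefficients $c_1,\dots,c_{N-1}$ therefore satisfy
$$\operatorname{Var}\Big(X_0-\sum_bc_bX_b\Big)+\sum_bc_b^2\le e^2-1.$$
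Write $X_0-\sum_bc_bX_b=\langle a,\xi\rangle$. The Cauchy–Schwarz inequality gives
$$\phi_0(x)=\langle a,z\rangle+\sum_bc_b\phi_b(x)\le\sqrt{e^2-1}\,\sqrt{8N}<8\sqrt N,$$
a contradiction.

*All levels.* Let $\mu=\mathbb E\max_{1\le b\le N}q_b\ge\mathbb Eq_0$. If $\mu=0$ the event is null. Otherwise the levels $u\le\mu e^{-N}$ together contribute at most $Ce^{-N}$, by (2.3). The levels $u\ge\mu e^N$ contribute at most $e^{-N}$, by Markov's inequality. At most $3N+1$ levels remain. $\square$

A changepoint $t$ of a segmentation is *false* if every true changepoint is at distance at least $\ell_t/3$ from it. This is similar to the notion of a spurious changepoint in Verzelen et al. (2023). A *flank* of a false changepoint is an interval $(t,t+L]$ or $(t-L,t]$, with $L\ge\ell_t/3$, that contains no true changepoint and no changepoint of the segmentation. Every false changepoint has a flank.

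**Lemma 3.3.** *Under Assumption A, fix an index $i$. The probability that some staircase, at any level, has a false changepoint with a flank including $i$ is at most $C\log n\,\exp(-cR^{1/\gamma})$.*

*Proof.* By time reversal it suffices to treat flanks $(t,t+L]$. Let $S=(s,s']$ be the true segment including $i$. Then $S$ includes both the flank and $(t-k,t+k]$, where $k=\lceil\ell_t/3\rceil$.

Let $N=\lfloor(\rho/110)^{2/\gamma}\rfloor\ge2$. Since $L\ge\rho/3\ge5N$, there is a largest $H\in\{1,2,4,\dots\}$ with $5NH\le L$. Put $j=\max\{0,\lfloor(t-s)/H\rfloor-1\}$ and
$$I_b=\big(s+(j+3b)H,\ s+(j+3b+3)H\big],\qquad0\le b\le N.$$
These intervals lie in $S$. Moreover $I_1,\dots,I_N$ lie in $(t,t+3(N+1)H]$, and so in the flank. Their seminorms are thus at most the level $u$.

The interval $I_0$ includes $(t-h,t+h]$ with $h=\min(H,k)\ge\ell_t/(30N)$. By (3.2),
$$\|y\|_{I_0}\ge\Big(\frac{\rho}{2\sqrt{30N}}-1\Big)u>9N^{(\gamma-1)/2}u.$$
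So the event of Lemma 3.2 occurs for these intervals.

There are at most $1+\log_2n$ values of $H$. Given $H$ we have $i-10NH<t<i$, which leaves at most $10N+1$ values of $j$. A union bound completes the proof. $\square$

### 3.3 Creating an extra changepoint

This subsection does not use stationarity. Fix a level $u$ and an integer $m\ge0$. Let $\mathcal A$ be the set of vectors having a staircase at level $u$ with more than $m$ changepoints.

For a law $\nu$, call an interval $I$ *$\theta$-quiet* if $|I|<15$ or $\mathbb E_\nu\|y\|_I\le\theta$. Subintervals of a $\theta$-quiet interval are $\theta$-quiet. Call $\nu$ *$\theta$-fitted* if some segmentation with at most $m$ changepoints has only $\theta$-quiet segments.

We first show that a law on the borderline of being fitted rarely produces a staircase. Only six intervals are involved in the final bound, however large $m$ is.

**Lemma 3.4.** *There is a constant $c_1>0$ with the following property. Let $0<\theta\le c_1\rho u/\log\rho$, and let $\nu$ be log-concave and $2\theta$-fitted, but not $\theta$-fitted. Then there are convex sets $F,F'$ with*
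$$\nu(F),\ \nu(F')\le Cu/\theta,\qquad\nu\big(\mathcal A\setminus(F\cup F')\big)\le4\rho^{-2}.$$

*Proof.* Let $\tau$ have at most $m$ changepoints and $2\theta$-quiet segments. Put $a_0=0$, and let $a_j$ be the largest index for which $U_j=(a_{j-1},a_j]$ is $\theta$-quiet. Since $\nu$ is not $\theta$-fitted, $a_{m+1}<n$.

For $1\le j\le m+1$, the interval $J_j=(a_{j-1},a_j+1]$ has $\mathbb E_\nu\|y\|_{J_j}>\theta$. By Lemma 3.1(3) we can choose $K_j\in\{J_j^L,J_j^R\}$ with $\mathbb E_\nu\|y\|_{K_j}>\theta/6$. Put $r_j=a_{j-1}$ in the first case and $r_j=a_j$ in the second. Let $T_j$ be the segment of $\tau$ including $r_j+1$. All these choices depend only on $\nu$.

The set $F_j=\{\|y\|_{K_j}\le u\}$ is convex, and $\nu(F_j)\le Cu/\theta$ by (2.3). Let $B_j$ be the event that $U_j$ or $T_j$ has both at least 15 points and seminorm exceeding $\rho u/7$. For small $c_1$, (2.2) gives $\nu(B_j)\le2\rho^{-2}$.

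Suppose $y\notin F_j\cup B_j$ has a staircase at level $u$. Then $K_j$ contains one of its changepoints $t$, and $a_{j-1}<t\le a_j$. Write the core of $t$ as $(t-h,t+h]$. By (3.4) it lies inside neither $U_j$ nor $T_j$.

The first of these facts means that $t$ is within $h-1$ of $a_{j-1}$ or of $a_j$. Because $K_j$ contains $t$, the distance from $t$ to $r_j$ is at most one more than twice its distance to the other of these two points. Hence $|t-r_j|<2h$.

The second fact now shows that $\tau$ has a changepoint at distance less than $3h$ from $r_j$. If $\tau$ has no changepoints this is impossible, and we take $F=F'=F_1$. Otherwise let $\pi_j$ be the changepoint of $\tau$ nearest to $r_j$, with ties broken to the left. We have shown that
$$|t-\pi_j|<5h\le\ell_t/2.\tag{3.5}$$

The $m+1$ non-random points $\pi_j$ take at most $m$ values, so $\pi_j=\pi_{j'}$ for some $j\ne j'$. Suppose $y\in\mathcal A$ lies outside $F_j\cup F_{j'}\cup B_j\cup B_{j'}$. By (3.5) its staircase has distinct changepoints $t,t'$ with $|t-t'|<(\ell_t+\ell_{t'})/2$. This contradicts $\ell_t,\ell_{t'}\le|t-t'|$. So we may take $F=F_j$ and $F'=F_{j'}$. $\square$

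To use this lemma we reveal the data gradually and stop when the conditional law reaches the borderline. Repeated bisection of a log-concave law is familiar from the localisation method of Lovász and Simonovits (1993).

**Theorem 3.5.** *There is a constant $c_2>0$ such that every log-concave law $\nu$ that is $(c_2\rho u/\log^2\rho)$-fitted satisfies*
$$\nu(\mathcal A)\le C\rho^{-2}\log^3\rho.$$

*Proof.* Let $\psi(\theta)$ be the supremum of $\nu(\mathcal A)$ over $\theta$-fitted log-concave laws. Take such a law, with $\theta\le\bar\theta=c_1\rho u/\log\rho$. Note that $\bar\theta<\rho u/7$.

Choose coordinates on the affine subspace where $\nu$ has a density. Cut this subspace at the median of the first coordinate. Cut each resulting cell at its conditional median of the second coordinate, and continue cyclically. Let $\nu_k$ be $\nu$ conditioned on the cell that includes $y$ after $k$ cuts. Each $\nu_k$ is log-concave. For a point mass, simply put $\nu_k=\nu$.

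The cells shrink to $y$ almost surely, by the usual argument for median trees (Devroye et al., 1996). Indeed, map each coordinate into $(0,1)$ by an increasing bijection. Every cut then halves the expected length of the side being cut. By martingale convergence, $\mathbb E_{\nu_k}\|\cdot\|_I\to\|y\|_I$ almost surely for every $I$.

Let $\kappa\ge1$ be the first $k$ for which $\nu_k$ is not $\theta$-fitted. If $y\in\mathcal A$, there are more than $m$ disjoint cores, and by (3.4) eventually none is $\theta$-quiet. Any segmentation with at most $m$ changepoints has one of these cores inside a segment. Thus $\kappa<\infty$ almost surely on $\mathcal A$, and
$$\nu(\mathcal A)=\mathbb E_\nu\big[1_{\{\kappa<\infty\}}\,\nu_\kappa(\mathcal A)\big].$$

A cut at most doubles the conditional mean of a non-negative variable. Hence $\nu_\kappa$ is $2\theta$-fitted, and Lemma 3.4 applies to it.

Let $F$ be either of the convex sets that the lemma provides. If $\nu_\kappa(F)\ge\rho^{-2}$, integrating (2.2) shows that conditioning on $F$ multiplies the mean of any seminorm by at most $C\log\rho$. So $\nu_\kappa(\cdot\mid F)$ is log-concave and $(C_1\theta\log\rho)$-fitted, for a constant $C_1\ge1$. It follows that
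$$\psi(\theta)\le6\rho^{-2}+\frac{Cu}{\theta}\,\psi(C_1\theta\log\rho),\qquad\theta\le\bar\theta.$$
Since $\psi\le1$, this gives $\psi(\bar\theta)\le C\rho^{-1}\log\rho$. Applying it again at $\theta=\bar\theta/(C_1\log\rho)$ proves the theorem. $\square$

### 3.4 Over-fitting

We can now prove the main result.

**Theorem 3.6.** *Suppose that Assumption A holds.*

1. *If $R\ge C(\log\log n)^\gamma$, then*
$$\mathbb P(\text{some }R\text{-elbow has more than }m^*\text{ changepoints})\le\frac{C(\log R)^3}{\sqrt R}.$$
2. *For every $R\ge1$, the probability that some $R$-elbow has a false changepoint is at most $Cn\log n\,\exp(-cR^{1/\gamma})$. If $m^*=0$, the factor $n$ can be omitted.*

*Proof.* By enlarging $C$ we may assume that $R$ is large. By Lemma 3.1(1) it suffices to consider staircases.

Part (2) follows by summing Lemma 3.3 over $i$. If $m^*=0$ we need only $i=1$, since the first segment is a flank of the first changepoint.

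For part (1), let $\mu$ be the largest value of $\mathbb E\|y\|_S$ over true segments with $|S|\ge15$, with $\mu=0$ if there are none. A staircase at level $u$ with more than $m^*$ changepoints has a core inside such a segment $S$, and then $\|y\|_S>u$. We may therefore assume $\mu>0$. Define
$$u_0=\frac{\mu\log^2\rho}{c_2\rho},\qquad u_1=C\mu\log(n\rho).$$

*Levels $u\ge u_1$.* By (2.2) and a union bound over true segments, these contribute at most $1/\rho$ in total.

*Levels $u\le u_0$.* Let $S$ attain $\mu$. Four applications of Lemma 3.1(3) give an interval $I\subset S$ with
$$\mathbb E\|y\|_I\ge\mu/6^4,\qquad|I|\le2+(2/3)^4(|S|-2)\le|S|/3.$$
Take three consecutive disjoint translates of $I$ in $S$, and let $i$ be the first index of the third. By stationarity and (2.3), all three have seminorm above $u_0$, except with probability $Cu_0/\mu$.

When they do, every staircase at a level $u\le u_0$ has a changepoint in each of them. Let $(t,t']$ be its segment including $i$. Both segments meeting at $t$ lie in $S$, so $t$ is false and $(t,t']$ is a flank. By Lemma 3.3, these levels together contribute at most
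$$C\rho^{-1}\log^2\rho+C\log n\,\exp(-cR^{1/\gamma}).$$

*Levels $u_0<u<u_1$.* There are at most $C(\log\rho+\log\log n)$ of these. For each, $\tau^*$ shows that Theorem 3.5 applies with $m=m^*$. Each therefore contributes at most $C\rho^{-2}\log^3\rho$.

The condition on $R$ gives $\log\log n\le\rho$ and $\log n\,\exp(-cR^{1/\gamma})\le C/\rho$. The total is thus at most $C\rho^{-1}\log^3\rho$. $\square$

In particular, the number of changepoints at the last elbow is a finite-sample lower confidence bound for $m^*$, valid over the whole model.

### 3.5 Recovering the changepoints

It remains to show that strong changes create an elbow. The following deterministic lemma is of a standard type; compare Boysen et al. (2009) and Wang et al. (2020). We include a proof to obtain the form we need.

**Lemma 3.7.** *Let $\tau$ have $m\ge1$ changepoints and segments of at least $2\sqrt R$ points. Let $g$ be constant on these segments, with $\sqrt{|J|}\,|\bar y_J-\bar g_J|\le w$ for every interval $J$ inside one. Write $\ell_j,\Delta_j$ for the length and jump associated with $\tau_j$, and suppose that*
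$$\mathcal E:=\min_j\ell_j\Delta_j^2>2^{17}Rw^2.$$
*Then every segmentation attaining $Q_m$ is an $R$-elbow, and its changepoints satisfy $\Delta_j^2|t_j-\tau_j|\le2^9w^2$.*

*Proof.* Take $16w^2<\beta\le2^{-13}\mathcal E$, and let $\hat g$ be the fit from a segmentation optimal for $\beta$. By (3.3), on an interval $J$ inside a segment of both segmentations,
$$|J|(\hat g-g)^2\le8\beta.\tag{3.6}$$
Let $h$ be the smaller of $\ell_j$ and the distance from $\tau_j$ to the nearest estimated changepoint. Applying (3.6) to the $h$ points on either side of $\tau_j$ gives $h\Delta_j^2\le32\beta$. So a nearest estimated changepoint $t_j$ exists, and
$$|t_j-\tau_j|\le32\beta/\Delta_j^2\le\ell_j/256.\tag{3.7}$$
In particular the $t_j$ are distinct.

Suppose there are $k\ge1$ further estimated changepoints. Call a segment of $\tau$ *bad* if it contains one of them. On any other segment $S$, $\hat g$ takes a single value $v_S$ outside at most two end pieces, each of length at most $|S|/256$. By (3.6), $(v_S-g)^2\le16\beta/|S|$ on $S$.

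Modify $\hat g$ in two ways. Replace it by $g$ on bad segments, and by $v_S$ on each end piece adjoining a bad segment. The result has at most $m$ jumps, one at either $t_j$ or $\tau_j$ for each $j$.

On a piece $J$ of the common refinement of the two segmentations, the cost of fitting $g+a$ minus the cost of fitting $g$ lies in $[-w^2,\,2|J|a^2+w^2]$. We have altered at most $4k$ pieces in bad segments and at most $2k$ end pieces. The cost rises by at most
$$4kw^2+2k(\beta/8+2w^2)<k\beta,$$
which contradicts optimality.

Hence the optimal number of changepoints is $m$ throughout the stated range of $\beta$, whose endpoints have ratio greater than $R$. Every segmentation attaining $Q_m$ is optimal on that range. By (3.7) its segments have at least $\sqrt R$ points. Letting $\beta\downarrow16w^2$ in (3.7) gives the error bound. $\square$

To compare the elbow with the best choice of penalty, we define two quantities from the data and the true segmentation. Let $b^*$ be the smallest penalty for which it is optimal to split none of the true segments, each analysed alone. Let $e^*$ be the smallest increase in cost caused by deleting one changepoint from $\tau^*$, with $e^*=\infty$ if $m^*=0$.

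If $\tau^*$ is optimal for $\beta$, then $b^*\le\beta\le e^*$. So no penalty returns $\tau^*$ unless $e^*\ge b^*$.

**Theorem 3.8.** *Suppose that Assumption A holds, $R\ge C(\log\log n)^\gamma$, and the true segments have at least $2\sqrt R$ points. Let $\hat\tau$ be the last $R$-elbow, with $\hat m$ changepoints, and put $\alpha=C(\log R)^3/\sqrt R$.*

1. *Outside an event of probability at most $\alpha$, the condition $e^*>2^{18}Rb^*$ implies*
$$\hat m=m^*,\qquad\bar\Delta_j^2\,|\hat\tau_j-\tau_j^*|\le2^{10}b^*\quad\text{for all }j.$$
*Here $\bar\Delta_j$ is the difference between the averages over the two true segments meeting at $\tau_j^*$.*
2. *Suppose that $\mathbb Ey$ is constant on true segments, with jumps $\Delta_j$. Let $v$ be the maximum of $|J|\operatorname{Var}(\bar y_J)$ over intervals inside true segments. If $\min_j\ell_j\Delta_j^2>CRv(\log n)^{\gamma-1}$, then with probability at least $1-\alpha-1/n$,*
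$$\hat m=m^*,\qquad\Delta_j^2\,|\hat\tau_j-\tau_j^*|\le Cv(\log n)^{\gamma-1}\quad\text{for all }j.$$

*Proof.* By Theorem 3.6, $\hat m\le m^*$ except with probability $\alpha$. This settles the case $m^*=0$. Otherwise it suffices to check the conditions of Lemma 3.7 for $\tau^*$, since an elbow with $m^*$ changepoints attains $Q_{m^*}$.

For (1), let $g$ consist of the averages over true segments. By (3.3) we may take $w^2=2b^*$, and $\mathcal E\ge e^*$.

For (2), take $g=\mathbb Ey$. A union bound over at most $n^2$ intervals shows that $w^2=Cv(\log n)^{\gamma-1}$ is valid with probability at least $1-1/n$. Here we use (2.2) when $\gamma=3$ and the Gaussian tail bound when $\gamma=2$. $\square$

**Example.** For independent Gaussian noise of variance $\sigma^2$, part (2) requires $\ell_j\Delta_j^2$ to be of order $\sigma^2\log n\,(\log\log n)^2$. The minimax requirement is of order $\sigma^2\log n$ (Wang et al., 2020).

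The same rule, with the same $R$, handles long memory and drift. Let $L$ be the length of the longest true segment. For fractional Gaussian noise with Hurst index $H\ge1/2$ we have $v=\sigma^2L^{2H-1}$. For the mis-specified model of Haynes et al. (2014), with segment variances $\sigma_k^2$ and random-walk steps of variance $\eta^2$, we have $v\le\max_k\sigma_k^2+\eta^2L^2$. None of these parameters has to be known or estimated.

## 4 The smallest ratio that can be used

We now show that both exponents are exact. We build a stationary process with a small chance of resembling a square wave. We then superpose copies on many well-separated time scales, so that one of them is likely to succeed.

Let $W$ have period one and equal $1$ on $(0,\frac12]$ and $-1$ on $(\frac12,1]$. Write $\|\cdot\|_p$ for the norm of $L^p[0,1]$, and put
$$\|g\|_*=\sup_J|J|^{-1/2}\Big|\int_Jg\Big|,$$
with the supremum over bounded real intervals. If $g$ has period one and integral zero over a period, then $\|g\|_*\le\|g\|_2$. Also $\|g(\cdot/T)\|_*=\sqrt T\|g\|_*$.

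For $d=1,2,4,\dots$, let $\mathcal T_d$ be the real trigonometric polynomials of period one with frequencies in $(d/2,2d)$. This space has dimension at most $4d$. We use three classical facts (DeVore and Lorentz, 1993).

- Bernstein's inequality gives $\|g'\|_r\le4\pi d\|g\|_r$ on $\mathcal T_d$, for $r=1,\infty$.
- Bohr's inequality gives $|\int_Jg|\le C\|g\|_\infty/d$ on $\mathcal T_d$. Hence $\|g\|_*\le C\|g\|_\infty/\sqrt d$.
- The de la Vallée Poussin mean $W_d$ of $W$ has degree below $2d$ and agrees with $W$ at frequencies up to $d$. It satisfies $\|W_d\|_\infty\le3$ and, by Jackson's theorem, $\|W-W_d\|_1\le C/d$.

The next calculation resembles prior-mass bounds for Gaussian and Besov priors (Agapiou et al., 2021), with the additional requirement of stationarity.

**Lemma 4.1.** *Let $\gamma\in\{2,3\}$, $D\ge2$ and $\varepsilon=D^{-\gamma/2}$. There is a stationary, symmetric, log-concave random trigonometric polynomial $G$, with period one and no constant term, such that*
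$$\mathbb P(\|G-W\|_*\le C\varepsilon)\ge e^{-CD},\qquad\mathbb E(\|G\|_\infty+\|G'\|_\infty)\le CD^7.$$
*If $\gamma=2$, then $G$ is Gaussian.*

*Proof.* Put $p=4-\gamma$, so that $\varepsilon=D^{-1/2-1/p}$. Let $d$ run over $1,2,4,\dots,\bar d$, where $\bar d$ is the first power of two with $\bar d\ge\varepsilon^{-2}$. Then $\|W-W_{\bar d}\|_*\le C\varepsilon$.

Put $v_1=W_1$, and $v_d=W_d-W_{d/2}$ for $d\ge2$. Then $v_d\in\mathcal T_d$ and $\|v_d\|_p^p\le C/d$. Define
$$\omega_d=\min(d/D,D/d),\qquad\sigma_d=D^{-1/p}\omega_d^{-1/8},\qquad a_d=\varepsilon\sqrt d\,\omega_d^{1/8}.$$
Let $G=\sum_dG_d$, where the $G_d$ are independent and $G_d$ has density proportional to $\exp(-d\|g\|_p^p/\sigma_d^p)$ on $\mathcal T_d$. These laws are symmetric, log-concave and invariant under translation. They are Gaussian when $p=2$.

*Small values of $G_d$.* Let $M(g)$ be the maximum of $|g|$ over the grid of $16d$ points $j/(16d)$. By Bernstein's inequality, $\|g\|_\infty\le2M(g)$, and the average of $|g|$ over the grid is at most $2\|g\|_1$.

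In polar coordinates, $\|G_d\|_p$ is independent of the direction of $G_d$, and $\mathbb E\|G_d\|_p^p\le4\sigma_d^p$. Write $\mathbb P_s$ for the law conditioned on $M(G_d)\le s$. This conditioning truncates the radius in each direction, so $\mathbb E_s\|G_d\|_1\le4\sigma_d$.

Under $\mathbb P_s$ the grid values are identically distributed, symmetric and log-concave, with mean absolute value at most $8\sigma_d$. The density of $|G_d(0)|$ is non-increasing on $[0,s]$. So (2.2) gives, for $0<\eta\le1/2$,
$$\mathbb P_s\big(M(G_d)>(1-\eta)s\big)\le32d\eta\,\mathbb P_s\big(|G_d(0)|>s/2\big)\le Cd\eta\min\{1,(\sigma_d/s)^8\}.$$
Letting $\eta\downarrow0$ bounds the left derivative of the concave function $s\mapsto\log\mathbb P(M(G_d)\le s)$ by $Cds^{-1}\min\{1,(\sigma_d/s)^8\}$. Integrating from $a_d$ to infinity gives
$$-\log\mathbb P(M(G_d)\le a_d)\le Cd\log\{1+(\sigma_d/a_d)^8\}.\tag{4.1}$$

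*Moving the centre.* For $p=1,2$ we have
$$\tfrac12\big(\|g+v\|_p^p+\|g-v\|_p^p\big)\le\|g\|_p^p+\|v\|_p^p.$$
By symmetry and convexity of the exponential, it follows that
$$\mathbb P(M(G_d-v_d)\le a_d)\ge\exp(-C\sigma_d^{-p})\,\mathbb P(M(G_d)\le a_d).\tag{4.2}$$

*Summing over $d$.* We have $\sum_d\sigma_d^{-p}=D\sum_d\omega_d^{p/8}\le CD$. With $x=d/D$, the right side of (4.1) equals $CDx\log(1+x^{-2})$ for $x\ge1$, and $CDx\log(1+x^{-6})$ for $x\le1$. Its sum over powers of two is also at most $CD$.

So with probability at least $e^{-CD}$, $M(G_d-v_d)\le a_d$ for every $d$. On this event
$$\|G-W\|_*\le C\varepsilon+C\sum_da_d/\sqrt d\le C\varepsilon.$$
Finally, $\mathbb E(\|G_d\|_\infty+\|G_d'\|_\infty)\le Cd^2\sigma_d$. Since $\sigma_d\le CD$ and $\bar d\le2D^3$, the moment bound follows. $\square$

**Theorem 4.2.** *Let $\gamma\in\{2,3\}$ and $R=c(\log\log n)^\gamma$, with $c$ a sufficiently small constant. For each large $n$ there is a stationary, mean-zero, log-concave sequence $y_1,\dots,y_n$, Gaussian if $\gamma=2$, such that*
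$$\mathbb P(\text{some }R\text{-elbow has at least one changepoint})\to1\quad\text{as }n\to\infty.$$

*Proof.* Take $D$ to be a small multiple of $\log\log n$, so that the probability in Lemma 4.1 is at least $(\log n)^{-1/2}$. Put
$$\Lambda=\lceil\log n\rceil^4,\qquad K=\Big\lfloor\frac{\log n}{2\log\Lambda}\Big\rfloor,\qquad T_k=n\Lambda^{-k}.$$
With independent copies $G^{(1)},\dots,G^{(K)}$ of $G$, define
$$y_i=\int_{i-1}^i\sum_{k=1}^KG^{(k)}(x/T_k)\,dx.$$
This sequence has the required distributional properties.

Since $K/\sqrt{\log n}\to\infty$, with probability tending to one some $k$ satisfies $\|G^{(k)}-W\|_*\le C\varepsilon$. By Markov's inequality, with probability tending to one we also have
$$\sum_{l=1}^K\big(\|G^{(l)}\|_\infty+\|(G^{(l)})'\|_\infty\big)\le(\log n)^{3/2}.$$

Suppose both events occur, and write $T=T_k\ge\sqrt n$. The terms of the integrand with $l>k$ have total $\|\cdot\|_*$ norm at most $\sqrt{T/\log n}$. The terms with $l<k$ sum to a function $Z$ with $|Z'|\le1/(T\log n)$.

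Let $\tau_j=\lfloor jT/2\rfloor$ for $0\le j\le2\Lambda^k$. On $(\tau_{j-1},\tau_j]$ put $g=(-1)^{j-1}+Z(\tau_{j-1})$. Each segment has between $T/3$ and $T$ points, and each jump of $g$ has size at least one. For an interval $J$ inside a segment,
$$\sqrt{|J|}\,|\bar y_J-\bar g_J|\le C\varepsilon\sqrt T+\sqrt{\frac T{\log n}}+\frac{\sqrt T}{\log n}+2\le C\varepsilon\sqrt T,$$
where the term 2 accounts for rounding the jump positions.

In the notation of Lemma 3.7, $\mathcal E/w^2$ is therefore at least a constant multiple of $D^\gamma$. For small $c$, that lemma gives an $R$-elbow with $2\Lambda^k-1$ changepoints. $\square$

## 5 Discussion

We have shown that the penalty path holds enough information to choose the number of changepoints under very general mis-specification. By Theorems 3.6 and 4.2, the slope ratio needed to trust an elbow is of order $(\log\log n)^3$ for log-concave data and $(\log\log n)^2$ for Gaussian data. No fixed ratio is safe over either class for all $n$. By conditioning, the bounds of Theorem 3.6 extend to mixtures of laws satisfying Assumption A, such as models with random changepoints or random segment variances.

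The constants in our proofs are large and have not been optimised, so they do not give a numerical value of $R$ for routine use. At the smallest ratio, Theorem 3.6 controls only the number of changepoints. Control of every location comes either from a ratio of order $(\log n)^\gamma$ or from the strength condition in Theorem 3.8.

The lower bound concerns elbows, and does not exclude a smaller loss for procedures of another kind. Finally, our results are for the square error cost. We do not know whether they hold for the change in mean and variance cost used in the examples of Haynes et al. (2014).
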